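\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pe}{\mathrel{+}=}
\newcommand{\me}{\mathrel{-}=}
\newcommand{\gdpp}{GD$^{++}$}
\newcommand{\full}{\textsc{Full}}
\newcommand{\diag}{\textsc{Diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Diagonal Linear Transformers are Suboptimal In-Context Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear transformers trained on regression with an unknown noise level perform almost equally well with full and with diagonal attention matrices. Vladymyrov et al.\ (2024) left open whether the two models are equivalent. We prove that they are not. For every non-constant noise level, a diagonal transformer needs $\Omega(\log 1/\epsilon)$ layers to come within $\epsilon$ of the Bayes risk, however many heads it has. Its second-order convergence on least squares therefore does not extend to mixed noise. With full matrices, one head and $O((\log\log 1/\epsilon)^3)$ layers suffice. We show this for two noise levels and well-conditioned prompts without adding any coordinate to the tokens. With a constant number of zero coordinates, we show it for finitely many noise levels and the unrestricted Gaussian loss. In both settings, matching $L$ full layers takes $\exp(\Omega(L^{1/3}))$ diagonal layers.
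\end{abstract}

\section{Introduction}

A transformer can solve a learning problem that is presented in its input, with no change to its weights. Linear regression has become the standard test case for this ability \cite{garg,akyurek}. In that setting, layers of linear self-attention can carry out gradient descent and a preconditioned variant called \gdpp{} \cite{oswald,ahn}.

Vladymyrov, von Oswald, Sandler and Ge \cite{source} proved that \gdpp{} is a second-order method: it solves well-conditioned least squares to accuracy $\epsilon$ in $O(\log\log 1/\epsilon)$ layers. They also trained linear transformers on a harder problem, where the noise level changes from one prompt to the next. Models with diagonal attention matrices (\diag{}) adapted to the noise about as well as unrestricted ones (\full{}), and most of their analysis concerns \diag{}. The exception was the pair of noise levels $\{1,3\}$, where seven layers gave an adjusted loss of $0.018$ for \diag{} and $0.010$ for \full{}. They left undecided whether the two models differ fundamentally.

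In this paper we show that they do, and that the second-order rate of \gdpp{} cannot be extended to mixed noise by any choice of diagonal weights. The loss of an $L$-layer \diag{} model exceeds the Bayes risk by at least $c\,3^{-L}$. The reason is that a feature uncorrelated with the labels still carries evidence about the noise level, and diagonal attention cannot pass this evidence to the other features.

We then construct \full{} models whose excess loss is $\exp(-\exp(\Omega(L^{1/3})))$. The main difficulty is memory. In the architecture of \cite{source} every coordinate of a token holds data, and the Bayes predictor depends on all of them. Our network computes in coordinates that it borrows and later restores. The construction covers the dimensions of the experiment above, $n=20$ and $d=10$.

The regression problem is invariant under rotations of the features, so it is natural to look for weights with the same symmetry. Our results show that at large depth such weights are far from optimal.

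\section{Preliminaries}

This section recalls the model and the task of \cite{source}. Throughout, $n>d\ge2$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $n$, $d$, the noise distribution and the window defined below. They do not depend on $\epsilon$ or on the transformer.

\subsection{Linear transformers and in-context learning}

A prompt consists of features $X\in\R^{n\times d}$, labels $y\in\R^n$ and a query $x_q\in\R^d$. The token matrix and its Gram matrix are
\[
Z=\begin{pmatrix}X&y\\x_q^\top&0\end{pmatrix},\qquad
G=\begin{pmatrix}\Sigma&\alpha\\\alpha^\top&\lambda\end{pmatrix}
=\begin{pmatrix}X^\top X&X^\top y\\y^\top X&y^\top y\end{pmatrix}.
\]
We write $z_1,\dots,z_{d+1}$ for the columns of $Z$. Attention ignores the query, so inner products and norms of columns use only their first $n$ entries. Thus $G_{jk}=\inner{z_j,z_k}$. A layer with heads $(P_k,Q_k)$ maps $Z$ to $Z(I+\sum_kQ_k^\top GP_k^\top)$, where $G$ is the current Gram matrix. After $l$ layers the state is $ZT^l(G)$, with $T^0=I$ and
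\begin{equation}\label{e:T}
T^{l+1}=T^l\Big(I+\sum_k(Q^l_k)^\top (T^l)^\top G\,T^l(P^l_k)^\top\Big).
\end{equation}
The prediction is minus the label entry of the query after $L$ layers. It equals $w_\theta(G)^\top x_q$, where $w_{\theta,j}=-T^L_{j,d+1}$. This is the implicit weight vector of \cite[Theorem 4.1]{source}. By \eqref{e:T}, it is a polynomial in $G$ of degree at most $(3^L-1)/2$.

In \full{} the matrices $P_k^l,Q_k^l$ are arbitrary. In \diag{} each has the form $\operatorname{diag}(aI_d,a')$. A transformer is \emph{padded} if zero columns are appended to $Z$. It is \emph{isotropic} if its coordinates are split into copies of $\R^d$, one of which holds the features, and scalars, one of which holds the label, in such a way that every weight matrix has the form $(A\otimes I_d)\oplus B$. Unpadded isotropic transformers are exactly the \diag{} models.

\subsection{Mixed noise variance and the Bayes predictor}

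For each prompt, a noise level $\sigma$ is drawn from a distribution $p$ on $(0,\infty)$. The vector $w$, the query and the rows of $X$ are independent $N(0,I_d)$, and $y=Xw+\xi$ with $\xi\sim N(0,\sigma^2I_n)$. The loss is the mean squared error in predicting $w^\top x_q$.

Given $X$ and $\sigma$, the labels are $N(0,XX^\top+\sigma^2I)$. The posterior of $\sigma$ is therefore
\begin{equation}\label{e:post}
\rho(d\sigma\mid G)\propto\sigma^{-n}\det(I+\Sigma/\sigma^2)^{-1/2}
\exp\Big(-\frac{\lambda-\alpha^\top(\Sigma+\sigma^2I)^{-1}\alpha}{2\sigma^2}\Big)\,p(d\sigma).
\end{equation}
The Bayes predictor is $w_B(G)^\top x_q$, where $w_B$ is an average of ridge solutions:
\[
w_B(G)=\int(\Sigma+\sigma^2I)^{-1}\alpha\;\rho(d\sigma\mid G).
\]

\subsection{Unrestricted vs.\ well-conditioned prompts}

A \emph{window} is a set $W=\{G:\mu I\prec G\prec\nu I\}$ with $0\le\mu<\nu\le\infty$. Conditioning on $G\in W$ does not change the Bayes predictor. The conditional loss exceeds the conditional Bayes risk by
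\[
\Ex_W(\theta)=\E\big[\,\|w_\theta(G)-w_B(G)\|^2\;\big|\;G\in W\big].
\]
For $\mu=0$ and $\nu=\infty$ this is the mixed noise loss of \cite{source}, up to an additive constant, and we write $\Ex(\theta)$. We call $W$ \emph{well-conditioned} if $\mu>0$ and $\nu<\infty$. This parallels the eigenvalue assumption of \cite[Theorem 5.1]{source}. Such a window can have probability arbitrarily close to one.

\section{Related work}

\paragraph{In-context learning as optimization}
For isotropic Gaussian data, the best single layer takes one gradient step \cite{ahn,mahankali,zhang}, which \diag{} can represent. Deeper models converge like second-order methods on least squares \cite{fu,source}. Our lower bound shows that the optimality of diagonal weights does not persist with depth when the noise is mixed.

\paragraph{Mixed noise levels}
Bai et al.\ \cite{bai} construct nonlinear transformers that select among ridge estimators, with an excess risk that vanishes as the context grows. Theorem 5.2 of \cite{source} handles two noise levels with two \diag{} layers as $n\to\infty$. In that limit the prompt reveals the noise level. We keep $n$ fixed, so the model has to weigh the evidence in \eqref{e:post}.

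\paragraph{Depth and expressivity of linear attention}
Gatmiry et al.\ \cite{gatmiry} prove depth lower bounds in terms of the condition number. They separate unrestricted attention from a model that never updates the features. That argument does not apply to \diag{}, which contains \gdpp{}. Gai, Li and Zhang \cite{gai} show that attention heads generate, as a Lie algebra, all Gram polynomials without constant term. They also represent each such polynomial at optimal depth, with width and head count growing with the polynomial. Our networks have one head and a width independent of the accuracy. Chlon and Chlon \cite{chlon} study symmetry breaking caused by a rank constraint. Our lower bound allows any number of heads of any rank.

\paragraph{Computing with borrowed memory}
Our constructions use several classical ideas. Undoing a computation after using its result is due to Bennett \cite{bennett}. Cancelling the unknown content of a register by a commutator is due to Ben-Or and Cleve \cite{benor}, and underlies catalytic computation \cite{buhrman}. Saving registers by passing to a limit appears in border complexity \cite{biz}. We evaluate $\log$ and $\exp$ through the arithmetic--geometric mean, following Brent \cite{brent} and Borwein and Borwein \cite{borwein}.

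\section{Diagonal transformers converge slowly under mixed noise}\label{sec:lower}

Our first result covers the uniform distributions with $\sigma_{max}>0$ and the categorical distributions studied in \cite{source}.

\begin{theorem}\label{thm:lower}
Suppose $p$ is not a point mass, and let $W$ be any window. There is $c>0$ such that the following holds for every $L$-layer linear transformer, with any number of heads and any padding.
\begin{enumerate}
\item If it is isotropic, and in particular if it is a \diag{} model, then $\Ex_W(\theta)\ge c\,3^{-L}$.
\item If its weights are arbitrary diagonal matrices, then $\Ex_W(\theta)\ge c\,3^{-dL}$.
\end{enumerate}
\end{theorem}

So \diag{} needs at least $\log_3(1/\epsilon)-O(1)$ layers to reach excess loss $\epsilon$. The proof starts from prompts on which these models ignore relevant information.

\begin{lemma}\label{lem:blind}
Consider Gram matrices with $G_{dj}=0$ for all $j\ne d$. On this set, $w_{\theta,1}$ does not depend on $G_{dd}$ for any transformer in Theorem~\ref{thm:lower}. On the other hand, if $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$, $\alpha_d=0$ and $G\succ0$, then
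\begin{equation}\label{e:cov}
\frac{\partial w_{B,1}}{\partial s_d}=-\frac{\alpha_1}{2}\operatorname{Cov}_{\rho}\Big(\frac1{s_1+\sigma^2},\frac1{s_d+\sigma^2}\Big).
\end{equation}
This is nonzero when $\alpha_1\ne0$ and $p$ is not a point mass.
\end{lemma}

These prompts have probability zero, so the lemma alone says nothing about the loss. However, a polynomial of degree $D$ needs a distance of order $1/D$ to correct an error. For isotropic weights the lemma applies in every orthonormal basis, so the prompts on which it forces an error form a hypersurface. A neighborhood of width $1/D$ then has probability of order $1/D$. For arbitrary diagonal weights the codimension is $d$, which gives the second bound.

\section{Power of full attention matrices}\label{sec:upper}

Full matrices remove this obstruction, even with one head and no additional coordinates.

\begin{theorem}\label{thm:full}
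Let $n>d\ge8$, let $p$ be supported on two noise levels, and let $W$ be well-conditioned. For all sufficiently small $\epsilon>0$ there is an unpadded single-head \full{} transformer with $O((\log\log1/\epsilon)^3)$ layers such that
\[
\|w_\theta(G)-w_B(G)\|\le\epsilon\qquad\text{for every }G\in W.
\]
\end{theorem}

A fixed amount of padding lets us drop the window and allow more noise levels. Theorem~\ref{thm:lower} already permits padding, so the comparison is still between models of equal width.

\begin{theorem}\label{thm:padded}
Let $p$ be supported on $K<\infty$ noise levels. For all sufficiently small $\epsilon>0$ there is a single-head \full{} transformer with $O((\log\log1/\epsilon)^3)$ layers and $\Ex(\theta)\le\epsilon$. Its amount of padding depends only on $d$ and $K$.
\end{theorem}

Taking $\epsilon=\exp(-\exp(cL^{1/3}))$ with a small $c>0$ and comparing with Theorem~\ref{thm:lower} gives the separation.

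\begin{corollary}
Consider the setting of Theorem~\ref{thm:full}, or that of Theorem~\ref{thm:padded} with $K\ge2$. For all large $L$ there is a single-head \full{} transformer with $L$ layers whose loss no diagonal or isotropic transformer attains with fewer than $\exp(\Omega(L^{1/3}))$ layers. In particular, no such transformer minimizes the loss at depth $L$.
\end{corollary}

A standard degree argument shows that only the exponent $3$ in our depth bounds can be improved.

\begin{proposition}\label{prop:all}
If $p$ is supported on exactly two noise levels and $W$ is any window, every linear transformer with $\Ex_W(\theta)\le\epsilon$ has at least $\log_3\log(1/\epsilon)-O(1)$ layers.
\end{proposition}

\subsection{Understanding the construction: borrowing columns}

One head with rank-one matrices performs the \emph{elementary layer}
\[
z_i\leftarrow z_i+\kappa\inner{z_j,z_k}z_l.
\]
Indeed, take $Q^\top=E_{lj}$ and $P^\top=\kappa E_{ki}$, where the $E_{jk}$ are matrix units. If $i\notin\{j,k,l\}$, the layer is \emph{reversible}: replacing $\kappa$ by $-\kappa$ undoes it.

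A \emph{column program} is a sequence of steps, each either a reversible elementary layer or a linear map $Z\mapsto ZS$. The constant matrix $S$ may be singular, so a program can copy and erase columns. The next lemma lets a transformer use the result of such a program while keeping the data that the program would destroy.

\begin{lemma}\label{lem:borrow}
Let $z$ be one column. Consider a column program of length $N$ that acts on the other columns only, and let $o_1,o_2$ be two of its output columns. Each of the updates
\begin{equation}\label{e:updates}
z\leftarrow z+\inner{o_1,o_2}o_1,\qquad z\leftarrow z+\inner{z,o_1}o_2,\qquad z\leftarrow z+\inner{o_1,o_2}z,
\end{equation}
with all other columns left at their original values, is a locally uniform limit of single-head transformers with at most $2N+1$ layers.
\end{lemma}

This is enough to evaluate functions of a few columns. The posterior depends on all the columns, which calls for a second idea.

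\subsection{Understanding the construction: rescaling by the log-odds}

Let the noise levels be $\sigma_1<\sigma_2$, with posterior probabilities $\rho_1,\rho_2$. By \eqref{e:post}, we have $\log(\rho_2/\rho_1)=\ell_0+q(y)+\psi$ for a constant $\ell_0$, where
\begin{equation}\label{e:odds}
q(y)=\tfrac12y^\top\big[(XX^\top+\sigma_1^2I)^{-1}-(XX^\top+\sigma_2^2I)^{-1}\big]y,\qquad
\psi=\tfrac12\log\frac{\det(I+\Sigma/\sigma_1^2)}{\det(I+\Sigma/\sigma_2^2)}.
\end{equation}
The form $q$ is positive definite and $\psi>0$. The log-odds are thus strictly increasing in the scale of $y$, and can be stored in place of that scale without losing information.

The network rescales the label column so that it encodes $q+\psi$. The posterior is then a function of just two columns. The network takes a step of tiny size $\delta$ towards each ridge solution, weighted by the posterior, and undoes the rescaling. At the end it multiplies the labels by $1/\delta$. The query label started at zero, so only the accumulated steps remain in it. Section 5.2 of \cite{source} also adapts to the noise by rescaling the labels, with a factor that depends on $\lambda$. Here the factor includes the determinant term $\psi$, which is the term responsible for \eqref{e:cov}.

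\section{Conclusions}

Full and diagonal linear transformers are not equivalent on regression with mixed noise. The depth needed to approach the Bayes risk is at least logarithmic in $1/\epsilon$ for diagonal weights, and polynomial in $\log\log1/\epsilon$ for full weights.

These results have limitations. They concern what the models can represent, for fixed $n$ and $d$ as $\epsilon\to0$. The constants are large, and the constructions use very large weights and exact arithmetic. We do not claim that training finds them, or that they account for the gap observed at seven layers. Theorem~\ref{thm:full} uses a window and Theorem~\ref{thm:padded} uses padding, and we do not know whether both can be dropped at once. It is also open whether \diag{} attains the rate $3^{-L}$.

\appendix
\section{Proofs from Sections~\ref{sec:lower} and~\ref{sec:upper}}

We use two facts about the model throughout.

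First, $w_B$ is smooth on $\{G\succ0\}$. The numerator in the exponent of \eqref{e:post} is at least $\lambda-\alpha^\top\Sigma^{-1}\alpha>0$. On compact sets of $G$, every $G$-derivative of the likelihood is therefore at most $C(1+\sigma^{-C})e^{-c/\sigma^2}$, which is bounded in $\sigma$. The derivatives of the ridge solution are also bounded in $\sigma$, so we may differentiate under the integral.

Second, $G$ has a positive continuous density on $\{G\succ0\}$. The density of $(X,y)$ relative to a standard Gaussian matrix is a positive continuous function of $G$, and the Wishart density is positive and continuous there because $n\ge d+1$.

\subsection{Proof of Lemma~\ref{lem:blind}}

\begin{proof}
For diagonal weights let $J=\{d\}$. For isotropic weights let $J$ consist of the $d$-th coordinate of every copy of $\R^d$. All weight matrices are block diagonal with respect to $J$ and its complement $J^c$, and so is the padded Gram matrix. By induction in \eqref{e:T}, the matrix $T^l$ is block diagonal and its $J^c$ block depends only on the $J^c$ block of $G$. The entry $T^L_{1,d+1}=-w_{\theta,1}$ lies in that block.

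For diagonal $\Sigma$ we have $w_{B,1}=\alpha_1\E_\rho[(s_1+\sigma^2)^{-1}]$. When $\alpha_d=0$, the derivative of the log-likelihood in $s_d$ is $-\frac12(s_d+\sigma^2)^{-1}$. This gives \eqref{e:cov}. Both functions in the covariance are strictly decreasing in $\sigma$, and $\rho$ has the same null sets as $p$. The covariance is thus positive unless $p$ is a point mass.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $G_0\in W$ with $\Sigma=\operatorname{diag}(s)$, $s_1>\dots>s_d$, and $\alpha=(\alpha_1,0,\dots,0)$ with $\alpha_1\ne0$. Such a point exists: take $s_j,\lambda\in(\mu,\nu)$ and $\alpha_1$ small. We choose coordinates $(u,\zeta)$ with $\zeta\in\R^k$ as follows.

For diagonal weights, let $k=d$ and $\zeta=(G_{dj})_{j\ne d}$, and let $u$ be the remaining entries of $G$.

For isotropic weights, \eqref{e:T} gives $w_\theta(O\Sigma O^\top,O\alpha,\lambda)=Ow_\theta(\Sigma,\alpha,\lambda)$ for every orthogonal $O$. The same holds for $w_B$, so $\|w_\theta-w_B\|^2$ is invariant. Its Lebesgue integral over $G$ reduces to an integral over diagonal $\Sigma$, with Jacobian proportional to $\prod_{i<j}(s_i-s_j)$, which is positive near $G_0$. On the matrices with diagonal $\Sigma$, let $k=1$, $\zeta=\alpha_d$ and $u=(s,\alpha_1,\dots,\alpha_{d-1},\lambda)$.

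Put $f=w_{B,1}$ and $g=w_{\theta,1}$. In both cases there is a closed box $U\times[-a,a]^k\subset W$ centered at $G_0$ such that
\begin{equation}\label{e:box}
\Ex_W(\theta)\ge c\int_U\|g(u,\cdot)-f(u,\cdot)\|^2\,du.
\end{equation}
Here $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on $[-a,a]^k$. By Lemma~\ref{lem:blind}, $g(\cdot,0)$ lies in the closed subspace of $L^2(U)$ of functions independent of $G_{dd}$, and $f(\cdot,0)$ does not. Hence there is $c_0>0$, independent of $\theta$, with
\begin{equation}\label{e:trace}
\int_U|g(u,0)-f(u,0)|^2\,du\ge c_0.
\end{equation}

The Legendre polynomials satisfy $P_{2j+1}(0)=0$ and $P_{2j}(0)^2\le1/(2j+1)$, so $\sum_{j\le D}(2j+1)P_j(0)^2\le D+1$. By Cauchy--Schwarz in the product basis, every polynomial $h(\zeta)$ of degree at most $D$ in each variable satisfies
\[
|h(0)|\le(D+1)^{k/2}\|h\|.
\]
Jackson's theorem \cite{timan} says that a $C^k$ function on a cube is uniformly within $CD^{-k}$ of such a polynomial, with $C$ depending only on $k$, the cube and the $C^k$ norm. Let $f_D$ be this approximation of $f(u,\cdot)$. For $D\ge3^L$ we may take $h=g(u,\cdot)-f_D$, which yields
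\[
|g(u,0)-f(u,0)|\le(D+1)^{k/2}\|g(u,\cdot)-f(u,\cdot)\|+CD^{-k/2}
\]
uniformly in $u\in U$. Square this and integrate. By \eqref{e:box} and \eqref{e:trace},
\[
c_0\le CD^k\,\Ex_W(\theta)+CD^{-k}.
\]
Choose a constant $D_0$ with $CD_0^{-k}\le c_0/2$ and take $D=\max(3^L,D_0)$. This gives $\Ex_W(\theta)\ge c\,3^{-kL}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:borrow}}

\begin{proof}
Replace each linear step $S$ by $(1-\eta)S+\eta I$, which is invertible for small $\eta>0$. The resulting program $\Pi_\eta$ has an inverse program of length $N$. Let $M$ be the elementary layer that performs the desired update, reading $o_1,o_2$ from the columns where the program leaves them. Then $\Pi_\eta^{-1}\circ M\circ\Pi_\eta$ restores all columns other than $z$ exactly, and updates $z$ using the outputs of $\Pi_\eta$. These outputs are polynomial in $(\eta,Z)$, so they converge locally uniformly as $\eta\to0$.

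It remains to remove the linear steps. If $F(Z)=Z(I+AGB)$ is a single-head layer and $S$ is invertible, then
\begin{equation}\label{e:conj}
F(ZS)=Z\big(I+(SAS^\top)\,G\,(SBS^{-1})\big)\,S.
\end{equation}
So a linear step can be moved past a layer by changing the weights of that layer. Move all linear steps of $\Pi_\eta^{-1}\circ M\circ\Pi_\eta$ to the end. Their product is the identity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

The proof rests on three lemmas. The first evaluates scalar functions with little memory. The second runs these evaluations on borrowed columns. The third combines them into operations that depend on the whole prompt.

A \emph{scalar program} is a sequence of instructions $r_i\leftarrow r_jr_k$ or $r_i\leftarrow\kappa_0+\kappa_1r_j+\kappa_2r_k$ on real registers, which initially hold the inputs or zero. Consider a program of length $N$ whose constants are bounded by $M\ge1$. By induction, every register holds a polynomial in the inputs with
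\begin{equation}\label{e:size}
\text{degree}\le2^N,\qquad\text{sum of absolute coefficients}\le(3M)^{2^N}.
\end{equation}
A \emph{chain} is a function of one variable that is a finite composition of affine maps, squaring, $\exp$ and $\log$. Examples are $\log(1+x^2)$, $1/(1+e^x)$, and all powers of $x>0$. The next lemma is the method of \cite{brent}, with divisions removed and registers counted.

\begin{lemma}\label{lem:scalar}
The following can be computed to within $2^{-b}$ by scalar programs with six registers, constants of size $2^{O(b)}$ and length $O(\log^3b)$:
\begin{enumerate}
\item $1/x$ and $\log x$ on $[1/A,A]$, where $A\le b^{O(1)}$;
\item any fixed chain on a fixed compact subset of its domain.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Roots and reciprocals.} For $x\in[\gamma,1]$, start from $r=1$ and iterate $r\leftarrow r(3-xr^2)/2$. The quantity $g=xr^2$ stays in $(0,1]$, and its next value $g'$ satisfies
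\begin{equation}\label{e:ns}
g'=g(3-g)^2/4,\qquad 1-g'=(1-g)^2(4-g)/4\le(1-g)^2.
\end{equation}
After $O(\log b+\log1/\gamma)$ steps, $xr$ and $r^2$ equal $\sqrt x$ and $1/x$ up to relative error $2^{-3b}$. This uses three registers. By rescaling, it works on any known positive interval whose endpoints have ratio $1/\gamma$.

\emph{Logarithm.} Put $k=2^{-b}x$. The iteration $(r_1,r_2)\leftarrow((r_1+r_2)/2,\sqrt{r_1r_2})$, started at $(1,k)$, converges to the arithmetic--geometric mean. This limit satisfies \cite{brent,borwein}
\[
\frac{\pi}{2\operatorname{AGM}(1,k)}=\log\frac4k+O\Big(k^2\log\frac1k\Big)\qquad(k\to0).
\]
One step maps the ratio $\omega=r_2/r_1$ to $\omega'=2\sqrt\omega/(1+\omega)$. Since $\omega'\ge\sqrt\omega$ and $1-\omega'\le(1-\omega)^2$, relative error $2^{-2b}$ is reached in $O(\log b)$ steps. The step is monotone and homogeneous, which has two consequences. The relative errors of the square roots merely accumulate from step to step. Also, the computed iterates stay within a factor $2A$ of the exact iterates for $x=1$, which are known constants in $[2^{-b},1]$. So each square root, and the final reciprocal, costs $O(\log b)$ instructions. In total we use $O(\log^2b)$ instructions and four registers: $r_1$ and three for the root.

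\emph{Exponential.} For $x$ in a fixed interval $[-A,A]$, start from $r=e^{-A}$ and iterate $r\leftarrow r(1+x-\log r)$. The quantity $\vartheta=re^{-x}$ is mapped to $\vartheta(1-\log\vartheta)$, and $0\le1-\vartheta+\vartheta\log\vartheta\le(1-\vartheta)^2$. If the logarithm has error at most $\eta$, the next value satisfies $|1-\vartheta'|\le|1-\vartheta|^2+2\eta$. For small $\eta$ the bound $|1-\vartheta|\le1-e^{-2A}$ is preserved, so $r$ stays in a fixed compact subset of $(0,\infty)$. Error $O(\eta)$ is reached in $O(\log\log1/\eta)$ iterations. We need registers for $x$ and $r$, and four for the logarithm.

Each link of a chain is locally Lipschitz, so it suffices to compute each to $b+O(1)$ bits.
\end{proof}

\paragraph{Fast maps.}
Let $\mathcal Z$ be the open set of matrices $Z\in\R^{(n+1)\times(d+1)}$ with $G\succ0$. The last row is arbitrary. Let $F(\delta,Z)$ be a smooth map from an open subset of $\R\times\mathcal Z$ to $\mathcal Z$. The parameter $\delta$ is known when the weights are chosen, and most of our maps ignore it.

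We call $F$ \emph{fast} if each compact subset $\mathcal K$ of its domain has a constant $C$ with the following property. For every $\delta$ and every $\epsilon<1/100$, some unpadded single-head transformer with at most $C(\log\log1/\epsilon)^3$ layers is within $\epsilon$ of $F(\delta,Z)$ whenever $(\delta,Z)\in\mathcal K$.

A composition of two fast maps is fast on the set where it is defined. To see this, approximate the outer map on a compact neighborhood of the image of $\mathcal K$, and use that the exact outer map is Lipschitz there.

\paragraph{Two registers in the label column.}
For the rest of this subsection, $y$ denotes the whole column $z_{d+1}$, including its query entry. Fix a feature $i$ and put $u=z_i/\|z_i\|$. Write
\[
y=t\,u+\tau\,e,\qquad t=\inner{y,u},\qquad\tau=\|y-tu\|>0,\qquad v=\log\tau^2.
\]
We treat $t$ and $v$ as registers. To update them is to change $y$ while the feature columns and the vector $e$ stay fixed. Every pair $(t,v)\in\R^2$ gives a point of $\mathcal Z$. Such updates preserve the numbers $\Sigma_{jk}$, $\beta_j=\inner{z_j,e}$ and $\delta$, which we call the \emph{frozen data}.

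We also use a helper register $h=\inner{z_{i'},u}$ for some feature $i'\ne i$. It is updated by adding a multiple of $u$ to $z_{i'}$.

\begin{lemma}\label{lem:basic}
For every chain $\varphi$, the following maps are fast.
\begin{enumerate}
\item $h\pe\varphi(a)$, where $a$ is $t$, $v$, or $\beta_j$ with $j\ne i'$.
\item $t\pe\varphi(a)$, $\;t\leftarrow\exp(\varphi(a))\,t$, and $v\pe\varphi(a)$, where $a$ is $h$, $\Sigma_{jk}$ or $\delta$.
\end{enumerate}
Moreover, for small $\eta>0$, each of $t\leftarrow\eta t$, $t\leftarrow t/\eta$ and $y\leftarrow y/\eta$ is approximated to within $\eta^2$ on any fixed compact subset of $\mathcal Z$ by $O(\log\log1/\eta)$ layers.
\end{lemma}

\begin{proof}
With $o_1=u$ and $o_2=fu$, the updates \eqref{e:updates} add $fu$, $f\inner{z,u}u$ or $fz$ to $z$. The map $v\pe\varphi(a)$ is $y\leftarrow\exp(\varphi(a)/2)\,y$ followed by $t\leftarrow\exp(-\varphi(a)/2)\,t$. In every case, neither $a$ nor $u$ depends on the column being updated. By Lemma~\ref{lem:borrow}, it is thus enough to find a column program of length $O(\log^3b)$ on the other $d\ge8$ columns that outputs $u$ and $\varphi(a)u$ to within $O(2^{-b})$, for an arbitrary chain $\varphi$.

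Reserve one spare column. By clearing it, writing to it and applying a linear step, a program can set any other column to $\inner{z_j,z_k}z_l$ plus a linear combination of columns. In particular it can normalize a column $z$. It first scales $z$ so that $g=\|z\|^2\le1$ on the compact set, and then iterates $z\leftarrow(3z-\inner{z,z}z)/2$. This is the Newton--Schulz iteration, which is also the preconditioner in \cite[Theorem 5.1]{source}. By \eqref{e:ns}, $O(\log b')$ steps give $0\le1-g\le2^{-b'}$. We choose $b'$ below.

Normalizing a copy of $z_i$ gives $\tilde u=\sqrt g\,u$. Each of $t$, $\tau^2$, $\beta_j$, $h$ and $\Sigma_{jk}$ involves at most two input columns besides $z_i$. It is an inner product of two vectors among these columns, $u$, $y-tu$ and $e$. So, in $O(\log b')$ steps and within eight columns, the program obtains $\tilde a\tilde u$ with $|\tilde a-a|=O(2^{-b'})$. For $a=v$ we use $\tau^2$ and the chain $\varphi\circ\log$ instead. For $a=\delta$ a linear step suffices.

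Now erase the other columns and run the program of Lemma~\ref{lem:scalar}, of length $N=O(\log^3b)$, storing register $r_j$ as the column $r_j\tilde u$. Together with $\tilde u$ and the spare column, this takes eight columns. Affine instructions are linear steps. A multiplication is carried out as
\[
\inner{r_j\tilde u,\tilde u}\,r_k\tilde u=g\,r_jr_k\,\tilde u.
\]
The output register is therefore a polynomial in $(\tilde a,g)$ whose value at $(a,1)$ is within $2^{-b}$ of $\varphi(a)$. Its degree is at most $2^{N+1}$ and its coefficients obey \eqref{e:size}. Its Lipschitz constant on the relevant bounded set is thus $2^{O(b2^N)}$. Taking $b'=Cb2^N$ makes the additional error $O(2^{-b})$, and $\log b'=O(\log^3b)$.

For the last claim take $o_1=\tilde u$ and $o_2=(\eta^{\pm1}-1)\tilde u$. The error is $O(2^{-b'}/\eta)$, so $b'=O(\log1/\eta)$ suffices.
\end{proof}

A \emph{frozen function} is obtained from the frozen data by finitely many additions and applications of chains, with every intermediate value defined on all of $\R\times\mathcal Z$. Products of frozen functions are frozen, because $4ff'=(f+f')^2-(f-f')^2$. So are powers and logarithms of positive ones.

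\begin{lemma}\label{lem:moves}
For every chain $\varphi$ and frozen function $f$, the following updates of $(t,v)$ are fast.
\begin{enumerate}
\item[(a)] $t\pe\varphi(v)$, $\;v\pe\varphi(t)$, and $t\leftarrow\exp(\varphi(v))\,t$.
\item[(b)] $R(t,v)=(v,-t)$, $\;J(t,v)=(\log t,\exp v)$ on $\{t>0\}$, and their inverses.
\item[(c)] $t\pe f$, $\;v\pe f$, and $t\leftarrow\exp(f)\,t$.
\item[(d)] $t\pe\varphi(v)f$, $\;t\leftarrow\exp(\varphi(v)f)\,t$ on $\{t>0\}$, and $v\leftarrow\log(\exp v+f)$ on $\{\exp v+f>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The four updates
\[
h\pe\varphi(v);\qquad t\pe h;\qquad h\me\varphi(v);\qquad t\me h
\]
restore $h$ and add $\varphi(v)$ to $t$. Each is fast by Lemma~\ref{lem:basic}. Exchanging the roles of $t$ and $v$ gives the second map. Using $t\leftarrow\exp(\pm h)\,t$ in the second and fourth steps gives the third. With a helper $i'\notin\{i,j\}$, the same sequence shows that $t\pe\pm\beta_j$ is fast.

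(b) The map $R$ is $t\pe v$; $v\me t$; $t\pe v$. Similarly, the sequence $t\leftarrow\exp(v)\,t$; $v\me\log t$; $t\leftarrow\exp(v)\,t$ maps $(t,v)$ to $(\exp v,-\log t)$. Following it by $R^{-1}$ gives $J$. The inverse of every step is again of type (a).

(c) Let $\mathcal A$ be the set of frozen functions $f$ for which $t\pe f$ and $t\me f$ are both fast. It contains the frozen data and is closed under addition. Let $f\in\mathcal A$, and let $\varphi$ be a chain with $\varphi(f)$ defined everywhere. We show that $\varphi(f)\in\mathcal A$.

The sequence $t\pe f$; $v\pe\varphi(t)$; $t\me f$ is a fast map
\[
M(t,v)=(t,\;v+\varphi(t+f)),
\]
defined on an open set containing $\{t=0\}$. Let $S_\eta$ be the map $t\leftarrow\eta t$. Then
\[
S_\eta^{-1}\circ M\circ S_\eta\,(t,v)=(t,\;v+\varphi(\eta t+f)).
\]
On a compact set $\mathcal K$ this is within $O(\eta)$ of $v\pe\varphi(f)$. As $\eta\to0$, the sets $S_\eta\mathcal K$ and $MS_\eta\mathcal K$ converge to $S_0\mathcal K$ and $MS_0\mathcal K$. Fix compact neighborhoods of these two limits, the first inside the domain of $M$. On them, $M$ has Lipschitz constant $O(1)$ and $S_\eta^{-1}$ has Lipschitz constant $O(1/\eta)$, respectively. Approximating each of the three factors to within $\eta^2$ thus gives total error $O(\eta)$, with $O((\log\log1/\eta)^3)$ layers.

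So $v\pe\varphi(f)$ is fast, and so is $v\me\varphi(f)$. Conjugating by $R$ shows $\varphi(f)\in\mathcal A$. Hence $\mathcal A$ contains every frozen function, which gives the first two maps. The third is $v\pe f$; $t\leftarrow\exp(v)\,t$; $v\me f$; $t\leftarrow\exp(-v)\,t$.

(d) For $f>0$ the first map is $t\leftarrow t/f$; $t\pe\varphi(v)$; $t\leftarrow ft$. A general $f$ is the difference of the positive functions $1+f+f^2$ and $1+f^2$. The second map is $J$, then $t\pe\varphi(\log v)f$, then $J^{-1}$. On $\{t>0\}$ the third map is $J$, then $v\pe f$, then $J^{-1}$. On a general compact set, we add a large constant to $t$ beforehand and subtract it afterwards.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $\mathcal K\subset\mathcal Z$ be the compact set of prompts with $\mu I\preceq G\preceq\nu I$ and $\|x_q\|\le1$. All estimates below are uniform on a compact neighborhood of $\mathcal K$. Fix a feature $i$ and put $s=t/\tau$, so that $y=\tau(su+e)$. In this proof, $s$, $\tau$, $q$ and $w_B$ refer to the state before the updates.

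\emph{Step 1: storing the log-odds.} We have
\begin{equation}\label{e:alpha}
\alpha_j=\tau\big(s\,\Sigma_{ij}/\sqrt{\Sigma_{ii}}+\beta_j\big),\qquad\lambda=\tau^2(s^2+1).
\end{equation}
Also, $y^\top(XX^\top+\sigma^2I)^{-1}y=\sigma^{-2}(\lambda-\alpha^\top(\Sigma+\sigma^2I)^{-1}\alpha)$ on the context entries. By Cramer's rule, the entries of $(\Sigma+\sigma_k^2I)^{-1}$ are frozen. So $q/\tau^2$ is a quadratic polynomial in $s$ with frozen coefficients. The form $q$ is positive definite and $u,e$ are orthonormal, so completing the square gives
\[
q=\tau^2f_0\big(1+(f_1s+f_2)^2\big)
\]
with frozen functions $f_0>0$, $f_1>0$ and $f_2$. The function $\psi$ in \eqref{e:odds} is frozen too. Let $\Phi$ be the following sequence of updates.
\begin{center}
\begin{tabular}{ll}
\toprule
Update & Value afterwards\\
\midrule
$t\leftarrow\exp(-v/2)\,t$ & $t=s$\\
$t\leftarrow f_1t+f_2$ & $t=f_1s+f_2$\\
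$v\pe\log(1+t^2)$; $\;v\pe\log f_0$ & $v=\log q$\\
$t\leftarrow(t-f_2)/f_1$ & $t=s$\\
$v\leftarrow\log(\exp v+\psi)$ & $v=\log(q+\psi)$\\
\bottomrule
\end{tabular}
\end{center}
It is a diffeomorphism from $\mathcal Z$ onto $\{\exp v>\psi\}$. By Lemma~\ref{lem:moves}, both $\Phi$ and $\Phi^{-1}$ are fast. After $\Phi$, the posterior probabilities of the original state are chains in $v$:
\[
\rho_1=\varphi_1(v):=\frac1{1+\exp(\ell_0+\exp v)},\qquad\rho_2=\varphi_2(v):=1-\varphi_1(v).
\]

\emph{Step 2: a small step in coordinate $i$.} Choose a constant $C_0$ with $s+C_0\ge1$ near $\mathcal K$. By \eqref{e:alpha}, there are frozen functions $A_k,B_k$ with
\[
-\frac{\sqrt{\Sigma_{ii}}}{\tau}\,w_{B,i}=\sum_{k=1}^2\rho_k\big(A_k(s+C_0)+B_k\big).
\]
Let $\Psi_\delta$ be the composition, for $k=1,2$, of the updates
\[
t\leftarrow\exp(\delta A_k\varphi_k(v))\,(t+C_0)-C_0\qquad\text{and}\qquad t\pe\delta B_k\varphi_k(v).
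\]
It is fast by Lemma~\ref{lem:moves}(d), since $\delta$ is part of the frozen data. It leaves $v$ unchanged, so $F_i=\Phi^{-1}\circ\Psi_\delta\circ\Phi$ is defined near $\mathcal K$ for small $\delta$. The map $F_i$ is fast, fixes the feature columns, and is the identity at $\delta=0$. The coordinates $t',\tau'$ of its output satisfy
\[
\frac{t'}{\tau'}=s-\delta\frac{\sqrt{\Sigma_{ii}}}{\tau}\,w_{B,i}+O(\delta^2),\qquad\frac{\tau'}{\tau}=1+O(\delta).
\]
Since $\sqrt{\Sigma_{ii}}\,u=z_i$, the new label column is
\begin{equation}\label{e:step}
y'=(1+O(\delta))\,\big(y-\delta\,w_{B,i}\,z_i+O(\delta^2)\big),
\end{equation}
where the first factor is a scalar.

\emph{Step 3: reading out.} Apply $F_1,\dots,F_d$ in turn. Each changes $G$, and hence $w_B$, by $O(\delta)$. The query label starts at zero, so by \eqref{e:step} it ends at
\[
-\delta\,w_B(G)^\top x_q+O(\delta^2),
\]
where $G$ is the Gram matrix of the prompt. Approximate the fast map $F_d\circ\dots\circ F_1$ to within $\delta^2$. Then apply the approximation of $y\leftarrow y/\delta$ from Lemma~\ref{lem:basic}. The resulting transformer has $O((\log\log1/\delta)^3)$ layers and predicts $w_B(G)^\top x_q+O(\delta)$ on $\mathcal K$. Taking the supremum over $\|x_q\|\le1$ gives $\|w_\theta-w_B\|\le C\delta$ on $W$. Set $\delta=\epsilon/C$.
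\end{proof}

\subsection{Proof of Theorem~\ref{thm:padded}}

With padding, memory is no longer an obstacle. The difficulty is that a polynomial of high degree can be enormous on rare prompts. We control this by shrinking $G$ before it enters the main computation.

\begin{proof}
\emph{Step 1: reduction to scalar programs.} Suppose a scalar program with $m$ registers and length $N$ takes the entries of $G$ as inputs and outputs $\hat w(G)$, with $\hat w(0)=0$. We first simulate it by a column program of length $O(N)$ with $O(md)$ padding columns.

Copy the input columns to padding columns $z_1',\dots,z_{d+1}'$. Represent a polynomial $f(G)$ by the known constant $f(0)$ and a block $U$ of columns $u_1,\dots,u_{d+1}$ such that
\[
f-f(0)=\sum_j\inner{z_j',u_j}.
\]
Loading an entry of $G$ and executing an affine instruction are linear steps. If $f$ and $\bar f$ have blocks $U$ and $\bar U$, their product has the block
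\[
f(0)\bar U+\bar f(0)U+\sum_j\inner{z_j',u_j}\,\bar U.
\]
It is formed in a spare block with $(d+1)^2$ reversible layers. Finally, for each $i\le d$ we subtract $\hat w_iz_i'=\sum_j\inner{z_j',u_j}z_i'$ from the label column by reversible layers, where $U$ is the block of $\hat w_i$.

No linear step changes the label column. This remains true when each $S$ is replaced by $(1-\eta)S+\eta I$. By \eqref{e:conj}, the perturbed linear steps can be moved to the end and then dropped without affecting the prediction. We obtain single-head transformers with $O(N)$ layers whose weight vectors converge to $\hat w$ coefficientwise as $\eta\to0$. Their degrees are bounded and $G$ has finite moments, so they also converge in $L^2$.

It therefore suffices to find, for large $b$, a scalar program of length $O(\log^3b)$, with a number of registers depending only on $d$ and $K$, such that $\hat w(0)=0$ and $\E\|\hat w-w_B\|^2\le e^{-\Omega(b)}$.

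\emph{Step 2: a program for moderate inputs.} Since $p$ has finite support, the formula for $w_B$ extends smoothly to all $G\succeq0$. On the convex set $\mathcal G=\{G\succeq0:\tr G\le2b^3\}$, both $w_B$ and its gradient are bounded by $b^{O(1)}$.

We work with $2b$ bits. The determinants $\det(\Sigma+\sigma_k^2I)$ lie between a positive constant and $b^{O(1)}$. So Cramer's rule and Lemma~\ref{lem:scalar} give the $K$ ridge solutions and the logarithms $\ell_k$ of the unnormalized weights in \eqref{e:post}. Choose $j=O(\log b)$ with $|\ell_k|\le2^j$ on $\mathcal G$. Compute the numbers $\exp(2^{-j}\ell_k)$ and normalize them to a probability vector. Then, $j$ times, square the entries and normalize again. In exact arithmetic this yields the posterior. The normalizing sums lie in a fixed compact subset of $(0,\infty)$, and each round is $O(1)$-Lipschitz near the simplex. Errors therefore grow by a factor of at most $b^{O(1)}$.

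We obtain a program $\tilde w$ of length $O(\log^3b)$ that is within $2^{-b}$ of $w_B$ on $\mathcal G$. Since $w_B(0)=0$, we may subtract a constant to get $\tilde w(0)=0$, at the cost of doubling the error. By \eqref{e:size}, there is $D=2^{O(\log^3b)}$ such that for every matrix $G$,
\begin{equation}\label{e:growth}
\|\tilde w(G)\|\le\big(2^{O(b)}(1+\max_{j,k}|G_{jk}|)\big)^D.
\end{equation}

\emph{Step 3: shrinking the input.} For $k=3^j$, define a polynomial $\phi_k$ by
\[
\vartheta_0=x/k^2,\qquad\vartheta_{l+1}=9\vartheta_l\big(1-\tfrac43\vartheta_l\big)^2,\qquad\phi_k(x)=\prod_{l<j}\big(1-\tfrac43\vartheta_l\big)^2.
\]
It takes $O(\log k)$ instructions, and $x\phi_k(x)=\vartheta_j$. The recursion sends $\sin^2a$ to $\sin^23a$, so it preserves $[0,1]$. We get three bounds.
\begin{itemize}
\item On $[0,k^2]$ we have $0\le\phi_k\le1$ and $x\phi_k(x)\le1$.
\item On $[0,1]$ we have $\vartheta_l\le9^{l-j}$, so $\phi_k\ge(1-\frac16)^2\ge\frac12$.
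\item For all $x\ge0$ we have $0\le\phi_k(x)\le(2+x)^{O(k)}$, by induction on $l$.
\end{itemize}
Let $k_2$ be the least power of three above $(bD)^2$, and $k_1$ the least power of three above $(k_2bD)^2$. Let $r\in[b,2b]$ be a power of two. Define
\begin{gather*}
x_1=\frac{\tr\Sigma}{b^2},\qquad x_2=\phi_{k_1}(x_1)\frac{\tr G}{b^2},\qquad\phi=\phi_{k_1}(x_1)\,\phi_{k_2}(x_2),\\
\chi=1-(1-\phi)^r,\qquad\hat w(G)=\tilde w(\chi G).
\end{gather*}
Then $\hat w(0)=0$, and the program has length $O(\log^3b)$ because $\log k_1=O(\log^3b)$.

\emph{Step 4: the loss.} Put $V_2=1+2\|w\|^2+2\|\xi\|^2$ and $V_1=V_2+\tr\Sigma$. Both have a finite exponential moment. Moreover,
\begin{equation}\label{e:trG}
\tr G\le(1+2\|w\|^2)\tr\Sigma+2\|\xi\|^2\le V_1^2.
\end{equation}
If $\tr G\le b^2$, then $x_1,x_2\le1$, so $\phi\in[\frac14,1]$ and $0\le1-\chi\le(3/4)^b$. By Step 2, $\|\hat w-w_B\|\le e^{-\Omega(b)}$ on this event.

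By \eqref{e:trG}, the event $\tr G>b^2$ has probability $e^{-\Omega(b)}$. Its contribution to $\E\|w_B\|^2$ is $e^{-\Omega(b)}$ by Cauchy--Schwarz, since $\E\|w_B\|^4\le\E\|w\|^4$. To bound its contribution to $\E\|\hat w\|^2$, we split it into three cases.
\begin{enumerate}
\item Suppose $x_1\le k_1^2$ and $x_2\le k_2^2$. Then $0\le\chi\le r\phi$, so $\tr(\chi G)\le rb^2x_2\phi_{k_2}(x_2)\le2b^3$. Thus $\chi G\in\mathcal G$ and $\|\hat w\|\le b^{O(1)}$. The contribution is $e^{-\Omega(b)}$.
\item Suppose $x_1\le k_1^2$ and $x_2>k_2^2$. The first inequality in \eqref{e:trG} gives $x_2\le V_2$, so $V_2>k_2^2$. We have $\phi\le\phi_{k_2}(x_2)$, and the entries of $\chi G$ are bounded by $r(1+\phi)^rb^2x_2\phi_{k_2}(x_2)$. By \eqref{e:growth}, $\|\hat w\|^2\le(2V_2)^{O(k_2bD)}$.
\item Suppose $x_1>k_1^2$. Then $V_1>k_1^2$. Both $\phi_{k_1}(x_1)$ and $x_2$ are at most $(2V_1)^{O(k_1)}$, so the same bound on the entries gives $\|\hat w\|^2\le(2V_1)^{O(k_1k_2bD)}$.
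\end{enumerate}
In the last two cases the contribution is at most $\E[(2V)^A\,\mathbf 1\{V>k^2\}]$, with $(V,k)=(V_2,k_2)$ or $(V_1,k_1)$. By the choice of $k_1$ and $k_2$, we have $A=O(k^{3/2})$. By Cauchy--Schwarz and the exponential moment, this expectation is at most $\exp(O(A\log A)-\Omega(k^2))\le e^{-\Omega(b)}$.

Hence $\E\|\hat w-w_B\|^2\le e^{-\Omega(b)}$. Taking $b=\lceil C\log(1/\epsilon)\rceil$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}

\begin{proof}
This is Bernstein's classical argument that a pole limits the rate of polynomial approximation. Let $D=3^L$ and $\epsilon\le1$. Near the point $G_0$ from the proof of Theorem~\ref{thm:lower},
\[
w_{B,1}=A+\frac{B}{1+\exp(\kappa\lambda+H)},\qquad\kappa=\frac{\sigma_1^{-2}-\sigma_2^{-2}}2.
\]
Here $A,B,H$ are continuous functions of $(\Sigma,\alpha)$, and $|B|$ is bounded below. By Fubini's theorem on a small box, there is a value of $(\Sigma,\alpha)$ for which the polynomial $g(\lambda)=w_{\theta,1}$ satisfies $\|g-w_{B,1}\|_{L^2(I)}^2\le C\epsilon$ on a fixed interval $I$.

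The entire function $F(\lambda)=(g(\lambda)-A)(1+\exp(\kappa\lambda+H))-B$ satisfies $\|F\|^2_{L^2(I)}\le C\epsilon$. It equals $-B$ at $\lambda^*=(\mathrm i\pi-H)/\kappa$. Fix a disc whose interior contains $I$ and the compact set of possible values of $\lambda^*$. Since $g$ has degree at most $D$ and bounded norm in $L^2(I)$, its Legendre expansion gives $|F|,|F'|\le e^{O(D)}$ on this disc.

Let $\omega$ be the harmonic measure of $I$, seen from $\lambda^*$, in the disc slit along $I$. It is bounded below by a positive constant. Subharmonicity of $\log|F|$ gives $|B|\le(\max_I|F|)^\omega e^{O(D)}$, so $\max_I|F|\ge e^{-O(D)}$. The bound on $F'$ then gives $\|F\|_{L^2(I)}\ge e^{-O(D)}$. Thus $\epsilon\ge e^{-O(3^L)}$, as claimed.
\end{proof}

\end{document}
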